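\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\LARGE Query-Efficient Gaussian Mean Estimation over Symmetric\\[3pt] Norm Balls Has Optimal Excess Risk $n^{1/5+o(1)}$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A signal in the unit ball of a symmetric norm on $\RR^n$ is observed in Gaussian noise of known variance $\sigma^2$, and the norm is given by an evaluation oracle. We show that, for large $n$, every estimator making at most $\exp(n^{1/5}/\log^2n)$ oracle calls exceeds the exact minimax risk of some such ball by $\sigma^2n^{1/5}/\log^7n$. The exponent is optimal: an estimator that never calls the oracle has excess $O(\sigma^2n^{1/5}\log^9n)$ on every symmetric norm ball. A polynomial-time estimator has this guarantee on all balls with minimax risk at most $(n-2n^{3/5})\sigma^2$, a class that contains our hard instances.
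\end{abstract}

\tableofcontents

\section{Introduction}

The setting of this paper is the Gaussian sequence model
\[
Y=\mu+\xi,\qquad \xi\sim N(0,\sigma^2I_n),\qquad\mu\in K.
\]
Here $\sigma$ is known and $K$ is a \emph{symmetric norm ball}, that is, the unit ball of a norm $\|\cdot\|_K$ invariant under permutations and sign changes of the coordinates. Write
\[
\cR(K)=\inf_{\widehat\mu}\sup_{\mu\in K}\EE_\mu\|\widehat\mu-\mu\|_2^2
\]
for its minimax risk. Neykov \cite{N26} constructed a polynomial-time estimator that accesses $K$ only by evaluating the norm and has risk $O(\cR(K)\log n)$, also under independent sub-Gaussian noise. We ask how close to $\cR(K)$ itself such an estimator can come. To this end we study the \emph{excess risk}
\[
\Exc(\widehat\mu,K)=\sup_{\mu\in K}\EE_\mu\|\widehat\mu-\mu\|_2^2-\cR(K).
\]

Earlier work suggests that a very small excess might be possible. The James--Stein estimator is within $2\sigma^2$ of the best linear shrinkage \cite{J}. Over sparse $\ell_p$ balls, one can attain $(1+o(1))\cR(K)$ in wide regimes without knowing the ball \cite{ABDJ,JZ}. In empirical Bayes estimation with bounded or sub-Gaussian priors, the optimal total regret is polylogarithmic in $n$ \cite{JZ,PW}; see \cite{CW} for recent refinements. Moreover, none of these procedures has the help of an oracle.

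On the negative side, \cite[Appendix G]{N25} gives a computational lower bound for a general origin-symmetric body, conditional on a low-degree conjecture. The follow-up \cite{N26b} to \cite{N26} treats high-dimensional regression up to logarithmic factors. We know of no earlier lower bound on the excess risk of estimators with oracle access to a symmetric norm.

We prove that the optimal excess is polynomial in $n$, and we find its exponent. For large $n$ and every $0\le Q\le\exp(n^{1/5}/\log^2n)$,
\begin{equation}\label{main}
\frac{\sigma^2n^{1/5}}{\log^7n}\ \le\ \inf_{\widehat\mu\text{ with }Q\text{ oracle calls}}\ \sup_K\ \Exc(\widehat\mu,K)\ \le\ C\sigma^2n^{1/5}\log^9n.
\end{equation}
Thus, in the worst case and up to logarithms, this many oracle calls are worth no more than none. The lower bound is unconditional and allows unlimited computation. It is a second-order statement: the hard balls have risk close to $n\sigma^2$, so it does not prevent the ratio of the two risks from tending to one.

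The upper bound requires Gaussian noise. In that case it improves on the guarantee of \cite{N26} whenever $\cR(K)\gg\sigma^2n^{1/5}\log^8n$. We attain it in polynomial time when $\cR(K)\le(n-2n^{3/5})\sigma^2$. On the remaining balls our polynomial-time bound has exponent $1/3$.

Here is the origin of the exponent $1/5$, with $\sigma=1$ and logarithms ignored. Draw the coordinates of $\mu$ from a Gaussian density of width $h$ multiplied by a rapidly oscillating pattern. Let $K$ be the convex hull of the signed permutations of $\mu$ and a Euclidean ball that narrowly misses them. The oracle cannot distinguish $K$ from that ball unless the estimator first locates the sorted vector $\mu$, which is a deconvolution problem. Someone who knows the pattern can add an oscillating correction to linear shrinkage. The scalar risk function of linear shrinkage has curvature $h^{-4}$, so a gain of that order per coordinate is compatible with convexity, and hence holds on all of $K$. The total gain $n/h^4$ depends on about $h$ unknown parameters. It cannot be learned from the data once $n/h^4\ll h$.

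Several tools are borrowed. Hiding spikes on a Euclidean ball is a classical device for oracle lower bounds \cite{BGK}. High-frequency perturbations come from deconvolution \cite{CH}, and perturbed Gaussian priors give the regret lower bounds of \cite{PW}. The upper bound builds on the link between minimax risk and Fisher information \cite{B,DJ}, the regularized score of \cite{JZ}, sequential compound estimation \cite{S}, and exponential weights \cite{CL}. Related comparisons between coordinatewise and permutation-invariant rules appear in \cite{GR,HN}.

Section~\ref{sec:lower} constructs the hard instances and proves the lower bound. Section~\ref{sec:upper} gives the matching estimator, and Section~\ref{sec:disc} lists what remains open. Three technical lemmas are proved in the appendix.

\section{Hard Instances and Main Result}\label{sec:lower}

\subsection{Notation and Definitions}

By rescaling, we take $\sigma=1$ in all proofs and lemmas. Throughout, $L=\log n$ and $n$ exceeds an absolute constant. The constants $c,C$ are absolute and may change between lines, and all $o(\cdot)$ terms are uniform. We write $\varphi$ for the standard normal density and $B_2$ for the Euclidean unit ball. For $x\in\RR^n$, $x^*$ is the nonincreasing rearrangement of $(|x_i|)$ and $\mathcal O(x)$ is the set of signed permutations of $x$. In scalar formulas $\xi$ is a standard normal variable.

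\begin{definition}[$Q$-query estimator]
A $Q$-query estimator receives $Y$, $\sigma$ and an independent random seed. It evaluates $\|\cdot\|_K$ exactly at no more than $Q$ adaptively chosen points and then outputs a vector in $\RR^n$. Its queries and output may be arbitrary measurable functions of what it has seen.
\end{definition}

\subsection{Construction and Main Result}

Set
\begin{gather*}
h=\frac{n^{1/5}}2,\qquad b=\frac{h^2}{1+h^2},\qquad \eta=\frac1{h^4L^6},\qquad \Delta=\frac{n\eta}L=\frac{16n^{1/5}}{L^7},\\
M=\lfloor h/L^{3/2}\rfloor,\qquad \Lambda^2=4\log(hL),\qquad\lambda_j=\Lambda+jL/h\quad(1\le j\le M).
\end{gather*}
Then $\Lambda^2\asymp L$ and $\lambda_j^2=\Lambda^2+O(1)$. For $\omega\in\{-1,1\}^M$ define
\[
p_\omega(x)=\frac1{\sqrt M}\sum_j\omega_j\cos(\lambda_jx),\qquad
e_\omega(y)=-\frac\eta{\sqrt M}\sum_j\omega_j\frac{e^{\lambda_j^2/2}}{\lambda_j}\sin(\lambda_jy).
\]
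Let $\bar e_\omega(x)=\EE e_\omega(x+\xi)$, so that $\bar e_\omega'=-\eta p_\omega$.

For fixed real $c_j$ and uniform $\omega$, Hoeffding's inequality on a grid of $n^2$ points gives the Salem--Zygmund bound $\sup_t|M^{-1/2}\sum_j\omega_jc_je^{ijt}|\le C\sqrt L\max_j|c_j|$ with probability at least $1-1/n$. Applying it five times, we find a set $\Omega$ of at least $2^{M-1}$ sign vectors on which
\begin{equation}\label{sup}
\|p_\omega^{(k)}\|_\infty\le CL^{(k+1)/2}\quad(k=0,1,2),\qquad
\|\bar e_\omega\|_\infty\le C\eta,\qquad \|e_\omega\|_\infty\le C\eta h^2L^2.
\end{equation}

For $\omega\in\Omega$, let $G_\omega$ have density $1+(p_\omega-\bar p_\omega)/L$ with respect to $N(0,h^2)$, where $\bar p_\omega$ is the mean of $p_\omega$ under that Gaussian. This density is $1+o(1)$ uniformly. Under $\PP$, draw $\omega$ uniformly from $\Omega$, then $\mu\sim G_\omega^{\otimes n}$, and then $Y$. Under the reference law $\PP_0$, draw $\mu\sim N(0,h^2I_n)$ instead. The hard instance is
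\[
K(\mu)=\operatorname{conv}\big(RB_2\cup\mathcal O(\mu)\big),\qquad R^2=(V-nL^{-5})\vee1,\qquad V=\lceil\|\mu\|_2^2\rceil.
\]
It is a symmetric norm ball containing $\mu$.

For a centered Gaussian $X$ of variance at least $h^2/2$, the spacing of the frequencies gives
\begin{equation}\label{orth}
\EE\cos\lambda_jX=O(e^{-L^2/4}),\qquad
\operatorname{Cov}(\cos\lambda_jX,\cos\lambda_kX)=\tfrac12\mathbf 1\{j=k\}+O(e^{-L^2/4}).
\end{equation}
Call $\mu$ \emph{$\omega$-typical} if
\[
\Big|\frac{\|\mu\|_2^2}{nh^2}-1\Big|\le\frac14
\qquad\text{and}\qquad
\max_j\Big|\frac1n\sum_i\cos(\lambda_j\mu_i)-\frac{\omega_j}{2L\sqrt M}\Big|\le n^{-1/3}.
\]
By \eqref{orth} and the inequalities of Bernstein and Hoeffding, this holds with $\PP$-probability at least $1-e^{-n^{1/4}}$. An $\omega$-typical $\mu$ satisfies
\begin{equation}\label{typ}
nL^{-5}-1\le\|\mu\|_2^2-R^2\le nL^{-5},\qquad
\frac1n\sum_ip_{\omega'}(\mu_i)=\frac{\langle\omega,\omega'\rangle}{2LM}+o(1/L)\quad\text{for all }\omega'.
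\end{equation}

Our benchmark is the risk of $bY$, namely $\mathrm{Lin}(\mu)=nb^2+(1-b)^2\|\mu\|_2^2$. We first show that full knowledge of $K(\mu)$ beats it.

\begin{lemma}\label{lem:gain}
If $\omega\in\Omega$ and $\mu$ is $\omega$-typical, then
\[
\cR(K(\mu))\le\mathrm{Lin}(\mu)-(1-o(1))\Delta\le n-2n^{3/5}.
\]
\end{lemma}

\begin{proof}
Apply $y\mapsto by+e_\omega(y)$ to each coordinate. By Stein's identity, its risk at a scalar mean $x$ is
\[
b^2+\phi(x)-2(1-b)x\,\bar e_\omega(x)+\EE e_\omega(x+\xi)^2,
\qquad\phi(x)=(1-b)^2x^2-2b\eta\,p_\omega(x).
\]
Every $\theta\in K(\mu)$ has $\|\theta\|_2\le2h\sqrt n$. By \eqref{sup}, the last two terms summed over the coordinates of $\theta$ are at most $Cn\eta/h+Cn\eta^2h^4L^4=o(\Delta)$.

The function $\phi$ is even, and it is convex because $\eta\|p_\omega''\|_\infty=o(h^{-4})$. Hence $\sum_i\phi(\theta_i)$ attains its maximum over $K(\mu)$ at $\mu$ or on $RB_2$. By \eqref{typ}, its value at $\mu$ is $(1-b)^2\|\mu\|_2^2-(1+o(1))\Delta$. On $RB_2$ it is at most
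\[
(1-b)^2R^2+Cn\eta\sqrt L\le(1-b)^2\|\mu\|_2^2-(1-o(1))L^2\Delta+CL^{3/2}\Delta.
\]
This proves the first inequality. The second follows from $\mathrm{Lin}(\mu)\le n-(3/4-o(1))n/h^2$.
\end{proof}

Next we bound the information that the data carry about $\omega$.

\begin{lemma}\label{lem:chi}
Let $1-1/L\le v\le1$, and let $W$ be $\mu$ plus independent $N(0,vI_n)$ noise. Let $\cL_\omega$ be the density of the law of $W$ given $\omega$ with respect to its law under $\PP_0$, and let $\bar\cL$ be the average of $\cL_\omega$ over $\Omega$. Then
\[
\EE_0\cL_\omega^2\le e^{CL\Delta},\qquad\EE_0\bar\cL^2\le8e^{CL^2\Delta^2/M}.
\]
\end{lemma}

\begin{proof}
Put $b_v=h^2/(h^2+v)$. Under $\PP_0$, the law of $\mu_i$ given $W_i$ is $N(b_vW_i,b_vv)$. Therefore
\[
\cL_\omega=\prod_i\Big(1+\frac1{L\sqrt M}\sum_j\omega_je^{-b_vv\lambda_j^2/2}\big(\cos(\lambda_jb_vW_i)-\EE_0\cos(\lambda_jb_vW_i)\big)\Big).
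\]
We have $e^{-b_vv\lambda_j^2}\le C(hL)^{-4}$. By \eqref{orth} and $1+x\le e^x$,
\[
\EE_0\cL_\omega\cL_{\omega'}\le2\exp\Big(\sum_j\kappa_j\omega_j\omega_j'\Big),\qquad
\kappa_j=\frac{ne^{-b_vv\lambda_j^2}}{2L^2M}\le\frac{CL\Delta}M.
\]
Taking $\omega'=\omega$ gives the first claim. Since $|\Omega|\ge2^{M-1}$, the average over $\Omega^2$ is at most $8\prod_j\cosh\kappa_j$, which gives the second.
\end{proof}

It follows that knowing only the radius $R$ gives almost no gain over the benchmark.

\begin{lemma}\label{lem:bayes}
Every possibly randomized function $\tilde\mu$ of $(Y,V)$ satisfies
\[
\EE\|\tilde\mu-\mu\|_2^2\ge\EE\,\mathrm{Lin}(\mu)-o(\Delta).
\]
\end{lemma}

\begin{proof}
The Bayes risk is $\EE\,\mathrm{Lin}(\mu)-\EE\|D\|_2^2$, where $D=\EE[\mu\mid Y,V]-bY$. With $t=1/L$, split the noise as $W=\mu+\sqrt{1-t}\,\xi'$ and $Y=W+\sqrt t\,\xi''$. Since $\EE[Y-W\mid\mu,Y]=t(Y-\mu)$,
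\[
\EE[W\mid Y,V]-\EE_0[W\mid Y]=tD.
\]
Under $\PP_0$, the law of $W$ given $Y$ is Gaussian with covariance at most $tI_n$. Any law whose mean differs from it by $tD$ has relative entropy at least $t\|D\|_2^2/2$. The law of $Y$ given $(W,V)$ is $N(W,tI_n)$ in both models, so the chain rule gives
\[
\frac t2\EE\|D\|_2^2\le\EE\KL(\PP_{W\mid V}\,\|\,\PP_{0,W})\le\log\EE_0\bar\cL^2+\operatorname{Ent}(V).
\]
The Shannon entropy of $V$ is at most $\log(e(1+\EE V))\le2L$. By Lemma~\ref{lem:chi}, $\EE\|D\|_2^2\le C(L^3\Delta^2/M+L^2)=o(\Delta)$.
\end{proof}

The last step is that the oracle reveals nothing beyond $R$.

\begin{lemma}\label{lem:hide}
Let $Q\le\exp(n^{1/5}/L^2)$. Run a $Q$-query estimator twice with the same $Y$ and seed, once with the oracle of $K(\mu)$ and once with that of $RB_2$. The probability that $\mu$ is $\omega$-typical and the outputs differ is at most $e^{-M/20}$.
\end{lemma}

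\begin{proof}
Fix the seed and consider a query $y\ne0$ of the second run. If $\langle y^*,\mu^*\rangle\le R\|y\|_2$, then $K(\mu)$ lies in the half-space $\{x:\langle x,y\rangle\le R\|y\|_2\}$. It also contains $RB_2$, so both oracles answer $\|y\|_2/R$. Otherwise $z=Ry^*/\|y\|_2$ satisfies, for typical $\mu$,
\begin{equation}\label{near}
\|\mu^*-z\|_2^2\le\|\mu\|_2^2-R^2\le nL^{-5}.
\end{equation}

Say that $\omega\in\Omega$ is \emph{compatible} with $z$ if some $\omega$-typical $\mu$ has $\|\mu^*-z\|_2^2\le nL^{-5}$. Suppose $\omega$ and $\omega'$ are both compatible with $z$, with witnesses $\mu$ and $\mu'$. As $p_\omega$ is even and $CL$-Lipschitz,
\[
\Big|\frac1n\sum_ip_\omega(\mu_i)-\frac1n\sum_ip_\omega(\mu_i')\Big|\le CL\cdot2L^{-5/2}=o(1/L).
\]
By \eqref{typ}, this forces $\langle\omega,\omega'\rangle\ge M/2$. By Hoeffding's inequality, each $z$ is therefore compatible with at most a fraction $2e^{-M/8}$ of $\Omega$.

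Let $\mathcal S(Y)$ collect the sign vectors compatible with some $z$ arising in the second run, for some value $V\le n^2$. This set depends only on $Y$ and has at most $2n^2Qe^{-M/8}|\Omega|$ elements. By \eqref{near}, the event in the lemma implies $\omega\in\mathcal S(Y)$. Cauchy--Schwarz and Lemma~\ref{lem:chi} with $v=1$ give
\[
\PP(\omega\in\mathcal S(Y))\le\big(e^{CL\Delta}\cdot2n^2Qe^{-M/8}\big)^{1/2}\le e^{-M/20},
\]
because $L\Delta$ and $n^{1/5}/L^2$ are $o(M)$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n$ exceed an absolute constant, let $\sigma>0$, and let $Q\le\exp(n^{1/5}/\log^2n)$. For every $Q$-query estimator $\widehat\mu$ there is a symmetric norm ball $K\subset\RR^n$ such that
\[
\cR(K)\le(n-2n^{3/5})\sigma^2\qquad\text{and}\qquad\Exc(\widehat\mu,K)\ge\frac{\sigma^2n^{1/5}}{\log^7n}.
\]
\end{theorem}

\begin{proof}
Suppose that $\Exc(\widehat\mu,K(\mu))\le\Delta/2$ for every $\omega\in\Omega$ and every $\omega$-typical $\mu$. Let $\tilde\mu$ be the output obtained with the oracle of $RB_2$, projected onto $\sqrt VB_2$. It is a randomized function of $(Y,V)$. Since $\mu\in\sqrt VB_2$, the projection does not increase the loss, and the loss is at most $4V$.

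By Cauchy--Schwarz, atypical $\mu$ and the event of Lemma~\ref{lem:hide} together contribute $o(1)$ to the risk of $\tilde\mu$. Otherwise its loss is at most that of $\widehat\mu$ run with the oracle of $K(\mu)$. Lemma~\ref{lem:gain} now gives
\[
\EE\|\tilde\mu-\mu\|_2^2\le\EE\,\mathrm{Lin}(\mu)-(1/2-o(1))\Delta,
\]
contradicting Lemma~\ref{lem:bayes}. So the excess is greater than $\Delta/2$ on some $K(\mu)$ with $\mu$ typical. Lemma~\ref{lem:gain} bounds the minimax risk of this ball.
\end{proof}

\section{A Matching Estimator}\label{sec:upper}

\subsection{Minimax Risk and Fisher Information}

For a finite symmetric measure $G$ on $\RR$, put $f_G=G*\varphi$ and $I(G)=\int f_G'^2/f_G$. The functional $I$ is positively homogeneous and subadditive. If $G$ is a probability measure, then $f_G'/f_G(Y)=-\EE[\xi\mid Y]$ in the scalar model with prior $G$, and the Bayes risk is $1-I(G)$ (Brown's identity; see \cite{J}).

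For symmetric probability measures, write $G\preceq F$ if $\int(|x|-t)_+\,dG\le\int(|x|-t)_+\,dF$ for all $t\ge0$. Let $F_\mu=\frac1{2n}\sum_i(\delta_{\mu_i}+\delta_{-\mu_i})$. The standard characterizations of weak majorization \cite{MOA} read
\begin{equation}\label{maj}
F_\theta\preceq F_\mu\iff\sum_{i\le k}\theta_i^*\le\sum_{i\le k}\mu_i^*\ \text{ for all }k\iff\theta\in\operatorname{conv}\mathcal O(\mu).
\end{equation}
Define
\[
I_*(\mu)=\inf\{I(G):G\preceq F_\mu\},\qquad m=\lceil n^{1/5}\rceil.
\]
We will compare both $\cR(K)$ and the risk of our estimator with $n(1-I_*(\mu))$. The first comparison uses the following estimate, proved in the appendix.

\begin{lemma}\label{lem:small}
If $k\le n$ and $Z_1,\dots,Z_k$ are i.i.d.\ centered vectors in the unit ball of $\RR^2$, then $\PP(\|\sum_iZ_i\|_2\le32L)\ge n^{-16}/4$.
\end{lemma}

\begin{lemma}\label{lem:mf}
For every symmetric norm ball $K$ and every $\mu\in K$,
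\[
\cR(K)\ge n(1-I_*(\mu))-CmL^4.
\]
\end{lemma}

\begin{proof}
Fix $G\preceq F_\mu$, with scalar Bayes rule $\delta$ and (even) risk function $r$. The error $Z=\theta-\delta(Y)$ equals $\EE[\xi\mid Y]-\xi$, so $\EE e^{Z^2/16}\le\EE e^{\xi^2/4}=\sqrt2$. By Jensen's inequality $\int e^{r/16}dG\le\sqrt2$. Hence $\bar r=r\wedge32L$ satisfies $\int\bar r\,dG\ge1-I(G)-1/n$.

\emph{Step 1: conditioning a product prior costs little.} Let $n'\le n$, and let $\Pi$ have density at most $e^D$ with respect to $G^{\otimes n'}$. We claim that its Bayes risk is at least
\begin{equation}\label{cond}
\EE_\Pi\sum_ir(\theta_i)-CL(D+1).
\end{equation}
Write the Bayes estimator for $\Pi$ as $\delta(Y_i)+a_i(Y)$. Its loss is $\sum_iZ_i^2-X$, where $X=\sum_i(2a_iZ_i-a_i^2)$. Under $G^{\otimes n'}$, the $Z_i$ are independent and centered given $Y$. Put $\psi_i=\EE[e^{Z_i^2/16}\mid Y_i]$ and $\gamma=c/L$.

If $\psi_i\le n^4$, then $\EE[e^{Z_i^2/(64L)}\mid Y]\le e$, so $Z_i$ is conditionally sub-Gaussian with variance proxy $CL$. For small $c$ this gives $\EE[e^{\gamma(2a_iZ_i-a_i^2)}\mid Y]\le1$. If $\psi_i>n^4$, the same expectation is at most $\EE[e^{\gamma Z_i^2}\mid Y]\le\sqrt{\psi_i}\le\psi_i/n^2$. Thus $\EE e^{\gamma X}\le(1+\sqrt2/n^2)^n\le2$. Jensen's inequality yields $\gamma\EE_\Pi X\le D+\log2$, which proves \eqref{cond}.

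\emph{Step 2: the conditioning event.} Represent a draw from $G$ as a random sign times $x(U)$, where $U$ is uniform on $(0,1)$ and $x\ge0$ is nonincreasing. Put
\[
s=\lceil mL^3\rceil,\qquad A=x(s/n),\qquad d(u)=A-x(u).
\]
Partition $(s/n,1)$ into $N\le CmL$ intervals, called cells, of lengths $p_j\le1/m$, such that on each cell either $d\le A/n$ or $d$ varies by a factor of at most $1+1/m$. Let $d_j$ and $d_j+w_j$ be the infimum and supremum of $d$ on cell $j$. Put $n_j=\lfloor np_j\rfloor$ and $n'=\sum_jn_j\ge n-s-N$.

Draw $U_1,\dots,U_{n'}$. By the method of types, every cell $j$ receives exactly $n_j$ points with probability at least
\[
(n+1)^{-N}\prod_{j:\,n_j>0}(n'p_j/n_j)^{n_j}\ge(n+1)^{-N}(n'/n)^{n'}\ge(n+1)^{-N}e^{-s-N}.
\]
Given the assignment to cells, require in each nonempty cell that
\begin{enumerate}
\item[(a)] the sums of $d(U_i)$ and of $\bar r(x(U_i))$ are within $CLw_j$ and $CL^2$, respectively, of their means;
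\item[(b)] for every $t$, the number of points with $d(U_i)\le t$ is within $3\sqrt{n_jL}$ of its mean.
\end{enumerate}
Condition (a) has probability at least $n^{-16}/4$ by Lemma~\ref{lem:small}. Condition (b) fails with probability at most $2n^{-18}$ by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{M}. The cells are conditionally independent, so the whole event has probability at least $e^{-CmL^3}$. Let $\Pi$ be the law of $\theta$ conditioned on it. Under $\Pi$,
\begin{equation}\label{sumr}
\sum_ir(\theta_i)\ge n\int\bar r\,dG-32L(s+N)-CNL^2\ge n(1-I(G))-CmL^4.
\end{equation}

\emph{Step 3: the prior nearly lies in $K$.} Pad $\theta$ with zeros to length $n$. We claim that $(1-1/n)\theta\in K$. This is clear if $A=0$. Otherwise, for $A/n\le\tau\le A$, compare $\sum_i(\tau-d(U_i))_+$ with its mean in each cell.

Cells with $d_j\ge\tau$ contribute nothing. On a cell with $d_j+w_j\le\tau$ the summand is linear in $d$, so (a) bounds the deviation by $CL\tau$. Since $d$ is monotone, at most one other cell exists, and it has $w_j\le\tau/m$. Integrating (b) over $t\in[d_j,\tau]$ bounds its deviation by $3(\tau/m)\sqrt{nL/m}\le3\tau m\sqrt L$.

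The total deviation is therefore at most $s\tau$. Since $x(u)\ge A$ for $u\le s/n$, we obtain with $t=A-\tau$
\[
\sum_i(|\theta_i|-t)_+\le n\int_{s/n}^1(x(u)-t)_+\,du+s\tau\le n\int(|x|-t)_+\,dG\le\sum_i(|\mu_i|-t)_+.
\]
This holds for $0\le t\le(1-1/n)A$, and $\|\theta\|_\infty\le A$. The claim follows from \eqref{maj}.

Finally, $\cR(aK)\le a^2\cR(K)$ for $a\ge1$, by rescaling the data and adding noise. So $\cR(K)$ is at least $(1-1/n)^2$ times the Bayes risk of $\Pi$. Combine \eqref{cond} and \eqref{sumr}, and optimize over $G$.
\end{proof}

\subsection{Estimator and Upper Bound}

A \emph{rule} is a function $g$ that is real on $\RR$, and analytic and bounded by $2L$ on the strip $|\Im z|\le1/L$. Its risk is $R(g,\mu)=\sum_i\EE(Y_i+g(Y_i)-\mu_i)^2$. With $f_\mu=F_\mu*\varphi$,
\begin{equation}\label{risk}
R(g,\mu)=n-n\int(2gf_\mu'-g^2f_\mu)\ \text{ for odd }g,\qquad
|R(g,\mu)-R(\tilde g,\mu)|\le CnL\sup_\RR|g-\tilde g|.
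\end{equation}
Given a probability measure $\pi$ on rules, our estimator reads the coordinates in order:
\begin{equation}\label{est}
\widehat\mu_i=Y_i+\int g(Y_i)\,d\pi_i(g),\qquad
d\pi_i(g)\propto\exp\Big(-\beta\sum_{j<i}\big(g(Y_j)^2+2g'(Y_j)\big)\Big)d\pi(g).
\end{equation}
Here $\beta=cL^{-4}$ for a small constant $c$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:agg}
For every $\mu\in\RR^n$ and every set $\mathcal A$ with $\pi(\mathcal A)>0$, the estimator \eqref{est} satisfies
\[
\EE\|\widehat\mu-\mu\|_2^2\le\sup_{g\in\mathcal A}R(g,\mu)+CL^4\log\frac e{\pi(\mathcal A)}.
\]
\end{lemma}

\begin{lemma}\label{lem:score}
Let $\rho=n^{-6}$ and let $G$ be a symmetric probability measure. Then $g_G=f_G'/(f_G+\rho)$ is odd, and it is analytic and bounded by $L/2$ on $|\Im z|\le2/L$. Moreover,
\begin{equation}\label{reg}
\int_{|y|\le3n^2}\Big(\frac{f_G'^2}{f_G}-\frac{f_G'^2}{f_G+\rho}\Big)\le\frac1n.
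\end{equation}
If a measure $G$ of mass at most one is supported in $[-a,a]$, then $\int_{|y|>a+L}f_G'^2/f_G\le1/n$.
\end{lemma}

We also need an elementary observation. The law $B_a$ with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$ has Fisher information $\pi^2/a^2$, and convolution does not increase Fisher information. Together with Jensen's inequality, this gives
\begin{equation}\label{cos}
I(B_a)\le\pi^2/a^2,\qquad B_a\preceq F\ \text{ whenever }\int|x|\,dF\ge a.
\end{equation}

We treat large and small values of $I_*(\mu)$ separately. When it is large, it suffices to shrink the observations in a bounded window. The proof adapts the IMS localization formula for Schr\"odinger operators \cite{CFKS}.

\begin{lemma}\label{lem:loc}
For $1\le H\le\sqrt n$ put $w=C_0HL$ and $T=\lceil3wL\rceil$, where $C_0$ is a large absolute constant. If $I_*(\mu)\ge H^{-2}$, then $\int_{-T}^Tf_\mu'^2/f_\mu\ge I_*(\mu)-1/n$.
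\end{lemma}

\begin{proof}
Write $F=F_\mu$, $f=f_\mu$, $I_*=I_*(\mu)$ and $\epsilon(t)=F(|x|\ge t)$. The values of $\epsilon$ lie in $\{0\}\cup[1/n,1]$. Hence some $t=jw$ with $1\le j\le\lceil\log_2n\rceil+1$ has $\epsilon(t)\le2\epsilon(t+w)$. Put
\[
\alpha(x)=\frac\pi2\min\Big(1,\frac{(|x|-t)_+}w\Big),\qquad\chi=\cos^2\alpha,\qquad F_1=\chi F,\qquad q=\int(1-\chi)\,dF.
\]
Then $\epsilon(t)/2\le q\le\epsilon(t)$. If $q=0$, then $F$ is supported in $[-t,t]$, and the last claim of Lemma~\ref{lem:score} finishes the proof. Assume $q>0$.

The measure $F-(1-q)F_1$ has mass at most $2q$ and first absolute moment at least $qw$. By \eqref{cos}, replacing it with the same mass of $B_{w/2}$ produces a law $G\preceq F$. Thus
\[
I_*\le(1-q)I(F_1)+8\pi^2q/w^2\le(1-q)I(F_1)+qI_*/2.
\]
It follows that $q<1$ and $I(F_1)\ge(1+q/2)I_*$.

Next, $F_1*\varphi=uf$, where $u(y)=\EE[\chi(\theta)\mid Y=y]\in(0,1)$ under the prior $F$. By Cauchy--Schwarz,
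\begin{equation}\label{ims}
\frac{((uf)')^2}{uf}\le\frac{f'^2}f+\frac{u'^2}{u(1-u)}f.
\end{equation}
Let $\theta,\tilde\theta$ be independent posterior draws, and write $\alpha=\alpha(\theta)$, $\tilde\alpha=\alpha(\tilde\theta)$. Then $u'(Y)=\frac12\EE[(\chi(\theta)-\chi(\tilde\theta))(\theta-\tilde\theta)\mid Y]$ and $|\chi(\theta)-\chi(\tilde\theta)|=|\sin(\alpha-\tilde\alpha)|\sin(\alpha+\tilde\alpha)$. Therefore
\[
|u'|\le\frac\pi{2w}\EE\big[(\theta-\tilde\theta)^2\sin\alpha\cos\tilde\alpha\mid Y\big]
\le\frac\pi{2w}\sqrt{u(1-u)}\;\EE\big[(\theta-\tilde\theta)^4\mathbf 1\{|\theta|\ge t\}\mid Y\big]^{1/2}.
\]
Both $Y-\theta$ and $Y-\tilde\theta$ are standard normal, and $\epsilon(t)\ge1/n$. So $\EE[(\theta-\tilde\theta)^4\mathbf 1\{|\theta|\ge t\}]\le C\epsilon(t)L^2$. The last term of \eqref{ims} thus integrates to at most $CqL^2/w^2\le qI_*/2$.

Finally, $F_1$ is supported in $[-T+L,T-L]$. Integrating \eqref{ims} over $[-T,T]$ and using Lemma~\ref{lem:score} gives $I(F_1)\le\int_{-T}^Tf'^2/f+qI_*/2+1/n$. Compare this with the lower bound on $I(F_1)$.
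\end{proof}

For $H$ and $T$ as above, let $\cC$ be the set of real trigonometric polynomials $u$ with period $10T$ and frequencies at most $5L^2$ such that $|u(y+i/L)|\le L$ for all $y\in n^{-1}\mathbb Z$. By Bernstein's inequality and the maximum principle, such $u$ satisfy $|u|\le(1+o(1))L$ on $|\Im z|\le1/L$. The set $\cC$ is an origin-symmetric convex body of dimension $O(HL^4)$.

Let $\chi_a=\mathbf 1_{[-a,a]}*\varphi$. This function is entire and satisfies $|\chi_a(y+iv)|\le e^{v^2/2}\chi_a(y)$. Hence $\chi_{2T}u$ is a rule for each $u\in\cC$. Let $\pi^H$ be its law when $u$ is uniform on $\cC$.

\begin{lemma}\label{lem:large}
If $I_*(\mu)\ge H^{-2}$, then a set of $\pi^H$-measure at least $e^{-CHL^5}$ consists of rules with $R(g,\mu)\le n(1-I_*(\mu))+C$. For every $\mu$, a set of that measure consists of rules with $R(g,\mu)\le n+C$.
\end{lemma}

\begin{proof}
Let $g_0=g_{F_\mu}$. By \eqref{risk}, \eqref{reg} and Lemma~\ref{lem:loc},
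\[
R(\chi_{2T}g_0,\mu)\le n-n\int\chi_{2T}\frac{f_\mu'^2}{f_\mu+\rho}\le n(1-I_*(\mu))+3.
\]
The periodic function $u_0(z)=\sum_{k\in\mathbb Z}(\chi_{4T}g_0)(z+10Tk)$ is within $n^{-4}$ of $g_0$ on $[-3T,3T]$. It is analytic and bounded by $0.6L$ on $|\Im z|\le2/L$, so its Fourier coefficient at frequency $\lambda$ is at most $Le^{-2|\lambda|/L}$. Dropping the frequencies above $5L^2$ changes it by at most $CTL^2n^{-5}\le n^{-4}$ on $|\Im z|\le1/L$.

The resulting polynomial $u_1$ lies in $0.7\,\cC$. Thus $u_1+n^{-2}\cC$ is a subset of $\cC$ of relative volume $n^{-2\dim\cC}$. Each of its elements $u$ has $\sup_\RR|\chi_{2T}(u-g_0)|\le CLn^{-2}$, so \eqref{risk} proves the first claim. For the second, use $n^{-2}\cC$.
\end{proof}

When $I_*(\mu)$ is small, a coarse description of $\operatorname{conv}\mathcal O(\mu)$ is enough.

\begin{lemma}\label{lem:net}
There is a family $\mathcal F$ of at most $e^{CmL^2}$ rules such that, for every $\mu$ with $I_*(\mu)<m^{-2}$, some $g\in\mathcal F$ has $R(g,\mu)\le n(1-I_*(\mu))+Cm$.
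\end{lemma}

\begin{proof}
If $\mu_1^*>n^2$, then $I_*(\mu)\le\pi^2/n^2$ by \eqref{cos}, and $g=0$ works. The Cram\'er--Rao inequality gives $I_*(\mu)\ge1/(1+(\mu_1^*)^2)$. We may therefore assume $1\le\mu_1^*\le n^2$.

Cut $\{1,\dots,n\}$ into at most $CmL$ consecutive blocks, on each of which both $k$ and $\mu_k^*\vee n^{-2}$ vary by a factor of at most $1+1/m$. Define $\nu$ by averaging $\mu^*$ on each block and rounding down to $n^{-2}\mathbb Z$. There are at most $e^{CmL^2}$ possible vectors $\nu$. Put $S_k=\sum_{i\le k}\mu_i^*\ge1$. For $k$ in a block $[k_0,k_1]$,
\[
0\le S_k-\sum_{i\le k}\nu_i\le(k_1-k_0)(\mu_{k_0}^*-\mu_{k_1}^*)+\frac1n\le\frac{k_0\mu_{k_0}^*}{m^2}+\frac2n\le\Big(\frac1{m^2}+\frac2n\Big)S_k.
\]
By \eqref{maj}, $F_\nu\preceq F_\mu\preceq F_{a\nu}$ with $a=1+2m^{-2}$.

For each $\nu$, choose $G$ minimizing the continuous functional $\int f_G'^2/(f_G+\rho)$ over the weakly compact convex set $\{G\preceq F_{a\nu}\}$, and put $g=g_G$ into $\mathcal F$. The derivative of this functional in the direction $F_\mu-G$ is nonnegative. With Lemma~\ref{lem:score}, this gives
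\[
\int(2gf_\mu'-g^2f_\mu)\ge\int(2gf_G'-g^2f_G)\ge\int\frac{f_G'^2}{f_G+\rho}\ge I(G)-\frac2n.
\]
If $\theta\sim G$, then the law of $\theta/a$ is $\preceq F_\mu$. Also, $\theta/a+\xi$ is distributed as $(\theta+\xi)/a$ plus independent Gaussian noise. Hence $I_*(\mu)\le a^2I(G)$, and so $I(G)\ge I_*(\mu)-4m^{-4}$. Since $n/m^4\le m$, the claim follows from \eqref{risk}.
\end{proof}

Running time below counts operations on real numbers, including evaluations of elementary functions and of the normal distribution function.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n$ exceed an absolute constant, and let the noise be Gaussian with known $\sigma$. Each of the following guarantees is attained by a $0$-query estimator, where $K$ ranges over symmetric norm balls.
\begin{enumerate}
\item[(i)] $\Exc(\widehat\mu,K)\le C\sigma^2n^{1/5}\log^9n$ for all $K$.
\item[(ii)] The same bound for all $K$ with $\cR(K)\le(n-2n^{3/5})\sigma^2$, in randomized polynomial time.
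\item[(iii)] $\Exc(\widehat\mu,K)\le C\sigma^2n^{1/3}\log^9n$ for all $K$, in randomized polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), use \eqref{est} with $\pi$ equal to the average of $\pi^m$ and the uniform law on $\mathcal F$. Lemmas~\ref{lem:agg}, \ref{lem:large} and \ref{lem:net} give
\begin{equation}\label{pointwise}
\EE_\mu\|\widehat\mu-\mu\|_2^2\le n(1-I_*(\mu))+CmL^9
\end{equation}
for every $\mu\in\RR^n$. Now apply Lemma~\ref{lem:mf}.

For (ii), Lemma~\ref{lem:mf} shows that every $\mu\in K$ has $nI_*(\mu)\ge2n^{3/5}-CmL^4\ge n/m^2$. So $\pi=\pi^m$ suffices.

For (iii), take $\pi=\pi^H$ with $H=n^{1/3}$. If $I_*(\mu)\ge H^{-2}$, argue as before. Otherwise $n\le n(1-I_*(\mu))+H$, and the second claim of Lemma~\ref{lem:large} applies.

It remains to implement \eqref{est} for $\pi=\pi^H$. In terms of the Fourier coefficients of $u$, the measure $\pi_i$ has density proportional to $e^{-q}$ on $\cC$, where $q$ is an explicit convex quadratic with $|q|\le n$ on $\cC$. By periodicity, $\cC$ is defined by polynomially many explicit constraints. It contains a centered ball of radius $n^{-7}$ and lies in one of radius $n$. Such a log-concave density can be sampled to total variation $n^{-4}$ in polynomial time \cite{LV}. Averaging $n^2$ samples computes each $\widehat\mu_i$ with mean squared error $O(L^2/n^2)$. This changes the total risk by $O(L^2)$.
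\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper}(i) together prove \eqref{main}.

\section{Discussion}\label{sec:disc}

In the oracle model of \cite{N26} with Gaussian noise, the best uniform additive guarantee available to query-efficient estimators is $\cR(K)+\sigma^2n^{1/5+o(1)}$. The proofs also locate the minimax risk to this accuracy. By Lemma~\ref{lem:mf} and \eqref{pointwise}, for $\sigma=1$ every symmetric norm ball satisfies
\[
\cR(K)=n-n\inf_{\mu\in K}I_*(\mu)+O(n^{1/5}\log^9n).
\]

For polynomial-time estimators, the exponent $1/5$ is optimal over the balls with $\cR(K)\le(n-2n^{3/5})\sigma^2$. Over all symmetric norm balls we only know that the optimal exponent lies between $1/5$ and $1/3$. The obstacle is the family $\mathcal F$ of Lemma~\ref{lem:net}, which we do not know how to aggregate efficiently. We have not optimized the logarithmic factors. The optimal excess for unknown $\sigma$, and in the regression model of \cite{N26}, also remains open.

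\appendix
\section{Supplemental Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
We steer the random walk toward the origin at a small cost in relative entropy. Let $\Sigma$ be the covariance of $Z_1$, and put
\[
\lambda=32L,\qquad S_i=\sum_{j\le i}Z_j,\qquad A_i=((k-i)\Sigma+\lambda I)^{-1},\qquad\Phi_i=S_i^\top A_iS_i.
\]
These matrices commute. In the positive semidefinite order they satisfy $A_i^2\le2A_{i-1}/\lambda$ and $A_i-A_{i-1}\le A_i\Sigma A_i$. Also, $\operatorname{tr}(A_i\Sigma)\le2/(k-i+1)$.

Let $\tau$ be the first $i$ with $\Phi_i>\lambda/2$, or $k$ if there is none. Define a law $\mathbb Q$ by giving $Z_i$ the conditional density $1-\langle A_iS_{i-1},z\rangle$ with respect to its original law for $i\le\tau$, and density $1$ afterwards. For $i\le\tau$ we have $\|A_iS_{i-1}\|_2^2\le2\Phi_{i-1}/\lambda\le1$, so this is a probability density bounded by $2$.

The $\chi^2$-divergence of step $i\le\tau$ is $q_i=S_{i-1}^\top A_i\Sigma A_iS_{i-1}$, and the conditional mean of $Z_i$ is $-\Sigma A_iS_{i-1}$. Hence
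\[
\EE_{\mathbb Q}[\Phi_i\mid Z_1,\dots,Z_{i-1}]\le(\Phi_{i-1}+q_i)-2q_i+2\operatorname{tr}(A_i\Sigma).
\]
Summing up to $\tau$ gives $\EE_{\mathbb Q}\Phi_\tau+\EE_{\mathbb Q}\sum_{i\le\tau}q_i\le8L$. Thus $\KL(\mathbb Q\|\PP)\le8L$, and the event $E=\{\Phi_\tau\le\lambda/2\}$ has $\mathbb Q(E)\ge1/2$. On $E$ we have $\tau=k$ and $\|S_k\|_2^2=\lambda\Phi_k\le\lambda^2$. Data processing gives $\mathbb Q(E)\log(1/\PP(E))\le8L+\log2$, so $\PP(E)\ge n^{-16}/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
We first show that a difference $u$ of two rules satisfies, for every $x$,
\begin{equation}\label{bern}
\EE u'(x+\xi)^2\le CL^4\,\EE u(x+\xi)^2+1/n.
\end{equation}
Let $a_j$ be the coefficients of $u(x+\cdot)$ in the orthonormal Hermite basis. By Cauchy's estimate,
\[
\sum_jj(j-1)\cdots(j-k+1)a_j^2=\EE u^{(k)}(x+\xi)^2\le16L^2(kL)^{2k}.
\]
Take $k=\lceil L\rceil$ and $J=2e^2k^2L^2$. Then
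\[
\sum_{j>J}ja_j^2\le(2/J)^{k-1}16L^2(kL)^{2k}=8JL^2e^{-2k}\le1/n.
\]
Since $\EE u'(x+\xi)^2=\sum_jja_j^2$, this proves \eqref{bern}.

Put $\ell_i(g)=g(Y_i)^2+2g'(Y_i)$ and $\bar g_i=\int g\,d\pi_i$. The rule $\bar g_i$ is independent of $Y_i$, so Stein's identity gives $\EE(\widehat\mu_i-\mu_i)^2=1+\EE\ell_i(\bar g_i)$. We have $|\ell_i|\le8L^2$, and $e^x\le1+x+x^2$ for $x\le1$. Therefore
\[
\ell_i(\bar g_i)=\int\ell_i\,d\pi_i-\Var_{\pi_i}g(Y_i)
\le-\frac1\beta\log\int e^{-\beta\ell_i}d\pi_i+\beta\Var_{\pi_i}\ell_i-\Var_{\pi_i}g(Y_i).
\]
Also $\Var_{\pi_i}\ell_i\le32L^2\Var_{\pi_i}g(Y_i)+8\Var_{\pi_i}g'(Y_i)$. Apply \eqref{bern} to $g-\bar g_i$, conditionally on $Y_1,\dots,Y_{i-1}$. For small $c$, the last two terms of the display have total expectation at most $1/n$.

The logarithmic terms telescope. By Jensen's inequality their sum is
\[
-\frac1\beta\log\int e^{-\beta\sum_i\ell_i}d\pi
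\le\frac1\beta\log\frac1{\pi(\mathcal A)}+\frac1{\pi(\mathcal A)}\int_{\mathcal A}\sum_i\ell_i\,d\pi.
\]
Take expectations and use $n+\EE\sum_i\ell_i(g)=R(g,\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Write $f=f_G$, an even entire function. For $z=y+iv$ with $|v|\le2/L$,
\[
\varphi(z-x)=\varphi(y-x)\,e^{v^2/2}e^{-iv(y-x)}.
\]
Points $x$ with $|y-x|>L/4$ contribute $o(\rho)$ to each of $f(y)$, $f(z)$ and $f'(z)$. For the other points, the phase is at most $1/2$ in absolute value. Hence $\Re f(z)+\rho\ge0.8(f(y)+\rho)$ and $|f'(z)|\le0.3L(f(y)+\rho)$. This proves the first claim.

Jensen's inequality gives $\int(f'/f)^4f\le\EE\xi^4=3$. The integrand in \eqref{reg} is at most $\frac12(f'/f)^2\sqrt{f\rho}$. By Cauchy--Schwarz, its integral is at most $\frac12\sqrt{18n^2\rho}\le1/n$.

Finally, Cauchy--Schwarz gives $f'(y)^2/f(y)\le\int(y-x)^2\varphi(y-x)\,dG(x)$. For $G$ supported in $[-a,a]$, the integral of the right side over $|y|>a+L$ is at most $\EE[\xi^2\mathbf 1\{|\xi|>L\}]\le1/n$.
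\end{proof}

\end{document}
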